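\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathsf X}
\newcommand{\F}{\mathcal F}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Uniform-in-Time Bias and Asymptotic Exactness\\
of the Whole Ensemble for Cross-Chain Adaptive MCMC}
\author{Claude}
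\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the bias of $N$ parallel Markov chains that share a tuning
parameter computed from the chains themselves. The adaptation is never
stopped or slowed down, and the interaction need not be weak. The kernels
preserve a target $\pi$, mix uniformly, and are Lipschitz in a
$p$-dimensional parameter. For every adaptation rule, including
discontinuous and history-dependent ones, ensemble averages have mean-square
error $O(p\log^2N/N)$ at all times after a logarithmic burn-in. This is
optimal up to the logarithms.

For rules driven by ensemble moments, moving averages, or contractive
constant-step updates, much more is true. After $O(\log^2N)$ steps, and at all
later times, the law of $k$ chains is within $O(\sqrt k/N)$ of
$\pi^{\otimes k}$ in total variation, for every $1\le k\le N$. One chain
therefore has bias $O(1/N)$, and the entire ensemble is within $O(N^{-1/2})$
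of an exact independent sample. The rate is attained for every $k$. The proof
rests on a maximal inequality for tensor powers of Markov kernels whose
constant does not depend on the number of factors. Applications include
random-walk Metropolis tuned by the ensemble covariance on nonconvex targets,
learned Metropolis--Hastings proposals, and, up to logarithms, collective
kernel-density proposals.
\end{abstract}

\section{Introduction}

\subsection{Background: cross-chain adaptation and simultaneous Metropolization}

Let $\pi$ be a target law and let $(K_\theta)_{\theta\in\Theta}$ be Markov
kernels that preserve it. The parameter may be a step size, a proposal
covariance, or the weights of a learned proposal. On parallel hardware it is
natural to run $N$ chains, pool them to choose $\theta_t$, and move all of
them at once:
\begin{equation}\label{eq:intro}
  X_{t+1}^i\sim K_{\theta_t}(X_t^i,\cdot)
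  \quad\text{independently for }1\le i\le N.
\end{equation}
Pooled tuning is used for random-walk proposals \cite{CRY09}, for Hamiltonian
samplers \cite{HRS21,RS26}, and for normalizing-flow proposals \cite{GRV22}.
The same recursion arises when an interacting-particle proposal is accepted
or rejected separately, and simultaneously, for each particle
\cite{CDF22,SWZ23}.

The parameter $\theta_t$ depends on the points to which $K_{\theta_t}$ is
applied. As a result, \eqref{eq:intro} does not in general preserve
$\pi^{\otimes N}$ \cite{FHLG13,SWZ23}, and even a single chain can be biased.
There are two standard remedies. The first is to freeze the parameter, or to
let its increments tend to zero. This \emph{diminishing adaptation} underlies
the classical theory \cite{HST01,AM06,RR07} and its parallel version
\cite{CRY09}. The second is to update one block of chains at a time, tuned
from the current positions of the other blocks
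\cite{GW10,FHLG13,HS22,SWZ23}. This is exact, but the argument no longer
applies once the parameter remembers earlier positions, as a moving average
or a trained model does. Neither remedy says how large the bias of
\eqref{eq:intro} is.

\subsection{The many-chain limit and the long-time problem}

Clart\'e, Diez, and Feydy \cite{CDF22} analyze \eqref{eq:intro} on a compact
space when the proposal is a function of the current empirical measure. They
prove geometric convergence of the mean-field limit, and propagation of chaos
with a constant that grows exponentially in time. Combining estimates of this
form gives a power of $N$ that worsens as the interaction becomes stronger.
Related nonlinear samplers, driven by an autonomous auxiliary process, are
studied in \cite{AJDD11,Vuc22}. Table~\ref{tab:related} compares these
settings with ours.

We ask whether a large number of chains can take the place of diminishing
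adaptation. \emph{Does the bias of \eqref{eq:intro} vanish as $N\to\infty$,
uniformly in time and at any interaction strength, and at what rate?} To our
knowledge, no uniform-in-time answer was available for general rules with
memory, and the sharp rate was unknown even for rules without memory.

A useful benchmark comes from mean-field diffusions. There the optimal total
variation rate for $k$ particles is $k/N$ \cite{Lac23}, and it holds uniformly
in time under convexity or weak-interaction conditions \cite{LL23}. At $k=N$
this rate does not tend to zero. We show that \eqref{eq:intro} does better.

\begin{table}[t]
\centering\small
\caption{Guarantees for ensembles that share a tuning parameter.}
\label{tab:related}
\begin{tabular}{@{}p{0.25\textwidth}p{0.33\textwidth}p{0.35\textwidth}@{}}
\toprule
Work & Restriction on the adaptation & Conclusion\\
\midrule
\cite{RR07,CRY09} & Diminishing & Convergence as $t\to\infty$\\
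\cite{GW10,HS22,SWZ23} & Sequential blocks, no memory & Exact invariance\\
\cite{CDF22} & Lipschitz in the current empirical measure
 & Mean-field error growing exponentially in $t$\\
Theorem~\ref{thm:any} & None
 & Mean-square error $\log^2N/N$, uniformly in $t$\\
Theorem~\ref{thm:main} & Stabilizing; memory allowed
 & Total variation $\sqrt k/N$ for all $k\le N$, uniformly in $t$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}

We assume that the kernels have a common spectral gap $\gamma$, satisfy a
common drift and minorization condition, and are Lipschitz in a
$p$-dimensional parameter. Write $\tau\ge1/\gamma$ for the resulting
relaxation time, defined in \eqref{eq:scales}.

\medskip
\noindent\textbf{1. Validity under every adaptation rule.}
Theorem~\ref{thm:any} shows that, however $\theta_t$ is chosen from the past,
\[
  \E\Big|\frac1N\sum_{i=1}^Nf(X_t^i)-\pi f\Big|^2
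  =\widetilde O\Big(\frac{p\tau}{N}\Big),\qquad |f|\le1,
\]
at all times after a burn-in of $\widetilde O(\tau)$ steps. Here
$\widetilde O$ hides logarithms. Proposition~\ref{prop:lower-any} gives a
matching lower bound. Up to logarithms, $p\tau$ chains are thus sufficient
and, in the worst case, necessary.

\medskip
\noindent\textbf{2. A maximal inequality and asymptotic exactness of the whole
ensemble.}
Theorem~\ref{thm:fluct} bounds the distance of the \emph{joint} law from
$\pi^{\otimes N}$ in terms of the random fluctuations of $\theta_t$ alone. For
the stabilizing rules of Assumption~\ref{ass:rule}, we show that these
fluctuations have order $N^{-1/2}$. Theorem~\ref{thm:main} then gives, for the
law $P_t^{(k)}$ of $k$ chains,
\begin{equation}\label{eq:headline}
  \sup_{t\ge t_N}\|P_t^{(k)}-\pi^{\otimes k}\|_{\TV}
  \lesssim\frac{\sqrt k}{N},\qquad 1\le k\le N,\qquad t_N=O(\log^2N).
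\end{equation}
The constant is polynomial in $p$ and $1/\gamma$, and linear in the
interaction strength. Proposition~\ref{prop:lower-main} shows that the rate
cannot be improved for any $k$.

A chain-by-chain coupling does not explain \eqref{eq:headline}, because
changing the parameter by $N^{-1/2}$ alters the moves of about $\sqrt N$
chains in each step. We use instead that $\theta\mapsto K_\theta^{\otimes N}$
is Lipschitz in the operator norm of $L^q(\pi^{\otimes N})$, with a constant
\emph{independent of $N$} (Proposition~\ref{prop:tensor}). Taking $q>p$ turns
this into a maximal inequality, which allows $\theta$ to depend on the
configuration in an arbitrary way.

\medskip
Several ingredients come from earlier work. Comparing the joint law directly
with the product target is a technique developed for Stein variational
gradient descent in \cite{BBG24}. In \cite{BK26} it is combined with a
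tensorized contraction to treat interactions that are not small. We use this
scheme with $L^a$ norms of densities in place of relative entropy. The fact
that adapting target-preserving kernels has no first-order effect appears in
the fixed-horizon central limit theorem for adaptive sequential Monte Carlo
\cite{BJKT16}. Tensorizing a complex contraction, and deducing dimension-free
bounds from analyticity, are classical devices \cite{Ste70,Bec75,Pis82}. We
also use Nummelin splitting \cite{Num78} and the transcript-counting argument
of adaptive data analysis \cite{DFH15}.

\subsection{Organization}

Sections~\ref{sec:setup} and~\ref{sec:ass} fix the model and the hypotheses.
Section~\ref{sec:max} proves the maximal inequality. Section~\ref{sec:any}
treats arbitrary rules, and Section~\ref{sec:exact} proves
\eqref{eq:headline}. Each of these two sections ends with its lower bound.
Section~\ref{sec:app} checks the hypotheses for specific samplers, and
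Section~\ref{sec:disc} records what remains open. Two scalar inequalities are
proved in the appendix.

\section{Setup and notation}\label{sec:setup}

Let $\X$ be a standard Borel space and $\pi$ a probability measure on it. Put
\[
  \Pi:=\pi^{\otimes N},\qquad T_\theta:=K_\theta^{\otimes N}.
\]
An \emph{adaptive ensemble} is a process $(X_t,\theta_t)_{t\ge0}$ in
$\X^N\times\Theta$, adapted to a filtration $(\F_t)$, such that
\begin{equation}\label{eq:dyn}
  \E[F(X_{t+1})\mid\F_t]=T_{\theta_t}F(X_t)
\end{equation}
for all bounded measurable $F$. Nothing else is required of $\theta_t$. It may
depend on the entire past and on additional randomness. The initial positions
need not be independent or have densities.

Let $\mu_t^N:=N^{-1}\sum_i\delta_{X_t^i}$, and let $P_t$ be the law of $X_t$.
For $k<N$, let $P_t^{(k)}$ be the law of $k$ chains selected uniformly without
replacement, and set $P_t^{(N)}:=P_t$. For an exchangeable ensemble these are
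the usual marginals. Our convention is $\|P-Q\|_{\TV}=\sup_A|P(A)-Q(A)|$.

For a signed kernel $D$, write $|D|(x,\cdot)$ for the variation measure of
$D(x,\cdot)$. For $\pi$-invariant Markov kernels $K,K'$, let $\delta(K,K')$ be
the least $\delta$ such that
\begin{equation}\label{eq:delta}
  \sup_x|K-K'|(x,\X)\le\delta
  \qquad\text{and}\qquad \pi|K-K'|\le\delta\pi.
\end{equation}
Always $\delta(K,K')\le2$. For reversible kernels the first condition implies
the second, because $\pi(dx)|K-K'|(x,dy)$ is then symmetric.

The letters $C,c$ denote positive absolute constants. The letter $C'$ denotes a
constant that may depend on the model, but not on $N$, $k$, or $t$.

\section{Assumptions and regeneration}\label{sec:ass}

Assumptions~\ref{ass:gap}--\ref{ass:drift} are in force throughout.

\begin{assumption}[Invariance and spectral gap]\label{ass:gap}
There is $\gamma\in(0,1]$ such that, for all $\theta$, we have
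$\pi K_\theta=\pi$ and
$\Var_\pi(K_\theta f)\le(1-\gamma)\Var_\pi(f)$ for $f\in L^2(\pi)$.
\end{assumption}

\begin{assumption}[Parametrization]\label{ass:lip}
The set $\Theta$ lies in a real normed space of dimension $p\ge1$, has diameter
at most $\Delta$ for some $\Delta\ge1$, and
$\delta(K_\theta,K_{\theta'})\le\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}[Common drift and minorization]\label{ass:drift}
There are a function $V\ge1$, a set $S$ with $\pi(S)>0$, a probability measure
$\nu$, and constants $\lambda\in[0,1)$, $b>0$, $\eta\in(0,1]$ such that, for
all $\theta$ and $x$,
\[
  K_\theta V\le\lambda V+b\mathbf 1_S,\qquad
  K_\theta(x,\cdot)\ge\eta\mathbf 1_S(x)\nu(\cdot).
\]
Moreover, $\bar V:=\max_i\E V(X_0^i)+b/(1-\lambda)$ is finite.
\end{assumption}

The next condition concerns the rule. It is used only where stated.

\begin{assumption}[Stabilizing rule]\label{ass:rule}
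There are $\theta_\star\in\Theta$, $\beta\in(0,1]$, $\sigma\ge1$, and a
measurable $R:\X^N\to[0,\infty)$ such that, for $t\ge1$ and $u\ge0$,
\begin{equation}\label{eq:rule}
  \|\theta_t-\theta_\star\|
  \le(1-\beta)\|\theta_{t-1}-\theta_\star\|+\beta R(X_t),
  \qquad
  \Pi\big(R>\sigma u/\sqrt N\big)\le2e^{-u}.
\end{equation}
\end{assumption}

\begin{remark}[Scope of the assumptions]\label{rem:scope}
Any Lipschitz constant can be absorbed into the norm. Any family of at most
$2^p$ invariant kernels satisfies Assumption~\ref{ass:lip}: index it by a subset
of $\{-1,1\}^p$ with the supremum norm.

The tail bound in \eqref{eq:rule} concerns an independent sample from $\pi$,
and not the adaptive process. It holds with $\beta=1$ when
$\theta_t=\Psi(\mu_t^N\varphi)$, where $\Psi$ is any Lipschitz map into
$\Theta$ and $\varphi$ is a finite vector of functions with an exponential
moment under $\pi$. This follows from Bernstein's inequality. The constant
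$\sigma$ measures the interaction strength and need not be small.
\end{remark}

The following scales will be used repeatedly:
\begin{equation}\label{eq:scales}
\begin{gathered}
  \tau:=\max\Big\{\frac1\gamma,\frac{1+b/\eta}{1-\lambda}\Big\},\qquad
  B:=\frac1{\eta\pi(S)},\qquad
  \ell:=\log(3N\tau\bar VB\Delta),\\
  m:=\lceil5\tau\ell\rceil,\qquad
  H:=73\,p\tau\ell^2,\qquad
  w:=\lceil330\,p^2\tau^2\ell^2\rceil.
\end{gathered}
\end{equation}
Write $K_\theta=K_\theta^\circ+\eta\mathbf 1_S\otimes\nu$. A transition drawn
from the second summand is called a \emph{regeneration}.

\begin{lemma}[Moments and regeneration]\label{lem:regen}
We have $\E V(X_t^i)\le\bar V$ for all $i,t$, and $\nu\le B\pi$. The function
$W:=(V+b/\eta)/(1+b/\eta)$ satisfies $1\le W\le V$ and
$K_\theta^\circ W\le(1-1/\tau)W$ for every $\theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:dyn}, $\E V(X_{t+1}^i)\le\lambda\E V(X_t^i)+b$, which gives the
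first claim. The second follows from $\pi=\pi K_\theta\ge\eta\pi(S)\nu$.
Finally,
\[
  K_\theta^\circ(V+b/\eta)
  \le\lambda V+b\mathbf 1_S+(b/\eta)(1-\eta\mathbf 1_S)
  =(V+b/\eta)-(1-\lambda)V.
\]
Divide by $1+b/\eta$ and use $V\ge W$.
\end{proof}

\section{A maximal inequality for tensor powers}\label{sec:max}

\subsection{Complex perturbations of one kernel}

A Markov kernel fixes constants, so its norm on $L^q(\pi)$ is exactly one. The
next lemma shows that, under a spectral gap, the norm stays \emph{exactly} one
after a small complex perturbation. Exactness matters, since a bound
$1+\epsilon$ would become $(1+\epsilon)^N$ after tensorization.

\begin{lemma}[Complex contraction]\label{lem:complex}
Let $K$ be a Markov kernel as in Assumption~\ref{ass:gap}. Let $D$ be a signed
kernel with
\[
  D1=0,\qquad \pi D=0,\qquad |D|1\le1,\qquad \pi|D|\le\pi.
\]
If $q\ge2$ and $z\in\mathbb C$ satisfies $|z|\le z_q:=\gamma/(6000q^2)$, then
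$\|(K+zD)f\|_{L^q(\pi)}\le\|f\|_{L^q(\pi)}$ for all bounded measurable
$f:\X\to\mathbb C$.
\end{lemma}

\begin{proof}
Identify $\mathbb C$ with $\R^2$. Let $\Phi(y)=|y|^q$ and
$M(y)=y|y|^{q/2-1}$. Since $M$ is a bijection, there is $y_0\in\mathbb C$ with
$M(y_0)=\pi(M\circ f)$. Put
\[
  h:=|M\circ f-M(y_0)|,\qquad u:=Kf,\qquad v:=Df,
\]
so that $\pi(h^2)=\Var_\pi(M\circ f)$. We compare both the gain from $K$ and
the loss from $zD$ with this variance.

\emph{Step 1: the gain.} Let $X\sim\pi$ and $Y\sim K(X,\cdot)$. Since
$\E[f(Y)\mid X]=u(X)$, inequality \eqref{eq:A2} gives
\begin{equation}\label{eq:gain}
\begin{split}
  \pi\Phi(f)-\pi\Phi(u)
  &\ge\tfrac19\,\E|M(f(Y))-M(u(X))|^2\\
  &\ge\tfrac19\,\E\Var\big(M(f(Y))\mid X\big)
  \ge\tfrac\gamma9\,\pi(h^2).
\end{split}
\end{equation}
The last step uses the law of total variance and the spectral gap.

\emph{Step 2: the loss.} Let $A:=K+|D|$, so that $A1\le2$ and
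$\pi A\le2\pi$. Define the functions
\[
  \rho:=\max\{|y_0|,(A|f|^q)^{1/q}\},\qquad G:=A|f-y_0|.
\]
Both $K$ and $|D|$ have mass at most one. Hence $K|f|\le\rho$,
$|D||f|\le\rho$, and $G\le4\rho$. Because $K1=1$, $D1=0$, and $|z|\le1/q$, we
have for $s\in[0,1]$
\[
  |v|\le G,\qquad |u+szv-y_0|\le G,\qquad |u+szv|\le(1+1/q)\rho.
\]
The Hessian of $\Phi$ at $y$ has norm at most $q^2|y|^{q-2}$. Therefore
$|\nabla\Phi(u+szv)-\nabla\Phi(y_0)|\le3q^2\rho^{q-2}G$. Since $\pi v=0$, we
may subtract the constant $\nabla\Phi(y_0)$ when differentiating:
\begin{equation}\label{eq:loss}
\begin{split}
  \pi\Phi(u+zv)-\pi\Phi(u)
  &=\int_0^1\pi\big[\{\nabla\Phi(u+szv)-\nabla\Phi(y_0)\}\cdot zv\big]\,ds\\
  &\le3q^2|z|\,\pi(\rho^{q-2}G^2).
\end{split}
\end{equation}

We claim that $\rho^{q-2}G^2\le96\,A(h^2)$ pointwise. From
$|f|^q\le2|y_0|^q+2h^2$ we get $\rho^q\le6\max\{|y_0|^q,A(h^2)\}$. At points
where $A(h^2)\ge|y_0|^q$, this gives
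$\rho^{q-2}G^2\le16\rho^q\le96A(h^2)$. At the remaining points
$\rho^{q-2}\le6|y_0|^{q-2}$. There, Cauchy--Schwarz and \eqref{eq:A1} give
\[
  \rho^{q-2}G^2\le12\,A\big(|y_0|^{q-2}|f-y_0|^2\big)\le48\,A(h^2).
\]
This proves the claim. The right side of \eqref{eq:loss} is thus at most
$576q^2|z|\pi(h^2)$. For $|z|\le z_q$ it does not exceed the gain
\eqref{eq:gain}.
\end{proof}

\subsection{Tensorization and chaining}

From now on, $\|\cdot\|_q$ denotes the norm of $L^q(\Pi)$.

\begin{proposition}[Lipschitz bound independent of $N$]\label{prop:tensor}
For $q\ge2$, $\theta,\theta'\in\Theta$, and bounded $F$,
\[
  \|T_{\theta'}F-T_\theta F\|_q
  \le\frac{12000\,q^2}{\gamma}\,\|\theta-\theta'\|\,\|F\|_q.
\]
\end{proposition}

\begin{proof}
Let $\delta=\|\theta-\theta'\|>0$. We must bound the left side by
$(2\delta/z_q)\|F\|_q$. This is immediate if $\delta\ge z_q$, since both
operators are contractions.

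Otherwise put $D=(K_{\theta'}-K_\theta)/\delta$, which satisfies the
hypotheses of Lemma~\ref{lem:complex}. Apply that lemma in one coordinate at a
time and use Fubini's theorem. This shows that
$F_z:=(K_\theta+zD)^{\otimes N}F$ satisfies $\|F_z\|_q\le\|F\|_q$ for
$|z|\le z_q$. For any $g$ in the unit ball of the dual of $L^q(\Pi)$, the
polynomial $z\mapsto\Pi[g(F_z-F_0)]$ vanishes at zero and is bounded by
$2\|F\|_q$ on this disc. The Schwarz lemma at $z=\delta$ finishes the proof.
\end{proof}

For the rest of the paper we fix
\[
  q:=2p,\qquad a:=\frac q{q-1}\in(1,2],\qquad
  \kappa:=\frac{5\cdot10^5\,p^2}{\gamma}.
\]

\begin{theorem}[Maximal inequality]\label{thm:max}
For every $N$, $\vartheta\in\Theta$, $r>0$, and bounded $F$,
\begin{equation}\label{eq:max}
  \Big\|\sup_{\theta\in\Theta:\,\|\theta-\vartheta\|\le r}
  |T_\theta F-T_\vartheta F|\,\Big\|_q\le\kappa r\,\|F\|_q.
\end{equation}
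\end{theorem}

\begin{proof}
Let $\mathcal N_0=\{\vartheta\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal
$2^{-j}r$-separated subset of the index set in \eqref{eq:max}. Comparing
volumes gives $|\mathcal N_j|\le(3\cdot2^j)^p$. Each $\theta\in\mathcal N_j$
has a parent $\theta^-\in\mathcal N_{j-1}$ at distance at most $2^{1-j}r$.

For each $x$, the map $\theta\mapsto T_\theta F(x)$ is continuous by
Assumption~\ref{ass:lip}. The supremum may therefore be taken over
$\bigcup_j\mathcal N_j$, and it is at most
$\sum_{j\ge1}\max_{\theta\in\mathcal N_j}|T_\theta F-T_{\theta^-}F|$. Bound the
$q$th power of each maximum by the sum of $q$th powers. By
Proposition~\ref{prop:tensor}, the left side of \eqref{eq:max} is at most
\[
  \frac{12000\,q^2}\gamma\|F\|_q\sum_{j\ge1}(3\cdot2^j)^{1/2}\,2^{1-j}r
  \le9\cdot\frac{48000\,p^2}{\gamma}\,r\|F\|_q.\qedhere
\]
\end{proof}

\section{Uniform-in-time bounds for arbitrary adaptation}\label{sec:any}

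\subsection{Domination by the product target}

We first show that, from any starting point and under any rule, most of the
joint law soon acquires a density of moderate size.

\begin{proposition}[Domination]\label{prop:dom}
Fix $s\ge0$. After an enlargement of the filtration that preserves
\eqref{eq:dyn}, there is an event $E\in\F_{s+2m}$ with $\PP(E^c)\le2N^{-4}$
such that
\begin{equation}\label{eq:dom}
  \E[F(X_{s+2m})\mathbf 1_E]\le e^H\|F\|_2\qquad\text{for all }F\ge0.
\end{equation}
In particular, for all $t\ge2m$ and all measurable $A\subset\X^N$,
\begin{equation}\label{eq:dom-set}
  P_t(A)\le e^H\,\Pi(A)^{1/2}+2N^{-4}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\epsilon=1/(mN^5)$. Choose an $\epsilon$-net $\mathcal N\subset\Theta$
with $|\mathcal N|\le(1+2\Delta/\epsilon)^p\le e^{6p\ell}$, and let
$\hat\theta_u$ be a nearest point of $\mathcal N$ to $\theta_u$.

For $s\le u<s+2m$, accompany each transition $X_u^i\to X_{u+1}^i$ by a shadow
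draw from $K_{\hat\theta_u}(X_u^i,\cdot)$. The shadow is maximally coupled with
$X_{u+1}^i$ and is marked as a regeneration or not. Shadows and marks can be
generated from $(\theta_u,X_u^i,X_{u+1}^i)$ and fresh independent randomness,
so adding them to $\F_{u+1}$ preserves \eqref{eq:dyn}. Let $E$ be the event
that every shadow equals the actual move, and that every chain regenerates
during the first $m$ steps.

The probability that some shadow differs is at most $2mN\epsilon/2=N^{-4}$. A
transition that agrees with its shadow and is not a regeneration has
sub-probability kernel at most $K_{\hat\theta_u}^\circ$. By
Lemma~\ref{lem:regen}, a given chain starts with $m$ such transitions with
probability at most $e^{-m/\tau}\bar V\le N^{-5}$. Hence
$\PP(E^c)\le2N^{-4}$.

Fix a sequence $\mathbf v\in\mathcal N^{2m}$. Restrict to the event that the
rounded parameters equal $\mathbf v$ and that all shadows agree. Each step of
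the marked ensemble is then dominated by the product of the marked kernels
prescribed by $\mathbf v$. Iterating,
\begin{equation}\label{eq:transcript}
  \E\big[F(X_{s+2m})\mathbf 1_E\mathbf 1_{\{\hat\theta=\mathbf v\}}
  \mid\F_s\big]\le\int F\,d(Q_1\otimes\dots\otimes Q_N).
\end{equation}
Here $Q_i$ is the final law of a \emph{nonadaptive} chain that starts at
$X_s^i$ and uses $\mathbf v$, restricted to the event of a regeneration in the
first $m$ steps.

Decompose according to the first regeneration time. Since $\nu\le B\pi$ and
all kernels preserve $\pi$, the restricted law after $m$ steps has mass at most
one and $\pi$-density at most $B$. Its density thus has variance at most $B$.
The adjoints $K_\theta^*$ contract variance by the same factor $1-\gamma$.
After $m$ further steps,
\[
  \|dQ_i/d\pi\|_{L^2(\pi)}^2\le1+B(1-\gamma)^m\le1+1/N.
\]
By Cauchy--Schwarz, \eqref{eq:transcript} is at most $e^{1/2}\|F\|_2$. There
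are at most $e^{12mp\ell}\le e^{72p\tau\ell^2}$ sequences $\mathbf v$. Summing
over them proves \eqref{eq:dom}.
\end{proof}

\begin{theorem}[Every rule is consistent, uniformly in time]\label{thm:any}
For every adaptive ensemble and every measurable $f$ with $|f|\le1$,
\[
  \sup_{t\ge2m}\E|\mu_t^Nf-\pi f|^2\le\frac{C\,p\tau\ell^2}{N}.
\]
\end{theorem}

\begin{proof}
Hoeffding's inequality under $\Pi$ and \eqref{eq:dom-set} give
\[
  \PP\big(|\mu_t^Nf-\pi f|^2>y\big)
  \le\min\{1,\sqrt2\,e^{H-Ny/4}\}+2N^{-4}.
\]
Integrate over $0\le y\le4$.
\end{proof}

\subsection{Sharpness in the parameter dimension and relaxation time}

\begin{proposition}[Lower bound for arbitrary rules]\label{prop:lower-any}
For all $p,N\ge1$ and $\gamma\in(0,1/2]$, there is an adaptive ensemble with
$X_0\sim\Pi$ that satisfies Assumptions~\ref{ass:gap}--\ref{ass:drift} with
$\tau=1+1/\gamma$ and $\bar V,B,\Delta\le2$, and a function $|f|\le1$, such
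that
\[
  \E\mu_t^Nf-\pi f\ge c\min\{1,\sqrt{p\tau/N}\}
  \qquad\text{for all }t\ge1/\gamma.
\]
\end{proposition}

\begin{proof}
Let $n=\lfloor1/\gamma\rfloor$. A state consists of blocks
$z_0,\dots,z_n\in\{-1,1\}^p$, and $\pi$ is uniform. For $\theta\in\{-1,1\}^p$,
the kernel $K_\theta$ resets the state to a draw from $\pi$ with probability
$\gamma$. Otherwise it moves to
\[
  (z',\ \theta\odot z_0,\ z_1,\dots,z_{n-1}),
\]
where $z'$ is a fresh uniform block and $\odot$ is the coordinatewise product.
Both moves preserve $\pi$. The assumptions hold with the supremum norm,
$V=1$, $S=\X$, $\lambda=0$, $b=1$, $\eta=\gamma$, and $\nu=\pi$.

Let $\theta_t$ be the coordinatewise majority of the $N$ current blocks $z_0$,
with ties broken at random. These blocks are independent and uniform across
chains and times. For a given chain, the coordinates of $\theta_t\odot z_0$
are therefore independent, across coordinates and times, with common mean
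\[
  \alpha=N^{-1}\E|\xi_1+\dots+\xi_N|\ge cN^{-1/2},
\]
where the $\xi_i$ are independent uniform signs.

Let $f$ be the sign of the sum of the $J=np$ coordinates of $z_1,\dots,z_n$,
with $\operatorname{sign}0=0$. Then $\pi f=0$. Given the reset times of a
chain, these $J$ coordinates are independent and have mean $0$ or $\alpha$. As
$f$ is monotone, its conditional expectation is nonnegative. With probability
at least $(1-\gamma)^n\ge1/4$, all the means equal $\alpha$. Hence
$\E\mu_t^Nf\ge\psi(\alpha)/4$, where $\psi(y)$ is the expected sign of a sum of
$J$ independent signs with mean $y$.

The function $\psi$ is increasing and $\psi(0)=0$. Differentiating gives
$\psi'(y)\ge(J/2)\PP(|Z|\le1)$, where $Z$ is a sum of $J-1$ such signs. By
Stirling's formula, this is at least $c\sqrt J$ for $0\le y\le1/(2\sqrt J)$.
Thus $\psi(\alpha)\ge c\min\{1,\alpha\sqrt J\}$.
\end{proof}

\section{Asymptotic exactness of the whole ensemble}\label{sec:exact}

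\subsection{From parameter fluctuations to the joint law}

The rule in Proposition~\ref{prop:lower-any} has fluctuations of order one.
We now show that smaller fluctuations reduce the error of the joint law
proportionally. Set
\[
  \omega:=\frac\gamma q,\qquad
  \Lambda:=\frac{8\kappa}{\omega}=\frac{8\cdot10^6\,p^3}{\gamma^2}.
\]

\begin{theorem}[Fluctuations control the joint law]\label{thm:fluct}
Let $t\ge w$. Suppose that there are deterministic $\vartheta_s\in\Theta$ with
$\E\|\theta_s-\vartheta_s\|^4\le r^4$ for $t-w\le s<t$. Then, for every
$1\le k\le N$,
\begin{equation}\label{eq:fluct}
  \|P_t^{(k)}-\pi^{\otimes k}\|_{\TV}
  \le8\Lambda r\sqrt{\frac{pk}N}+w(\Lambda r)^4+3N^{-4}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:dom} from time $t-w$. Put $s_0=t-w+2m$, and call
the resulting event $E_{s_0}$. For $s_0\le s<t$, let
\[
  E_{s+1}:=E_s\cap\{\|\theta_s-\vartheta_s\|\le1/\Lambda\}\in\F_s.
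\]
Markov's inequality gives
\begin{equation}\label{eq:killed}
  \PP(E_t^c)\le2N^{-4}+w(\Lambda r)^4.
\end{equation}

\emph{Step 1: a one-sided recursion.} We show by induction that the measure
$\PP(X_s\in\cdot\,,E_s)$ has a $\Pi$-density $f_s$ with
\begin{equation}\label{eq:onesided}
  f_s\le1+g_s,\qquad g_s\in L^a(\Pi),\qquad \Pi g_s=0.
\end{equation}
At time $s_0$, take $g_{s_0}=f_{s_0}-\Pi f_{s_0}$. By \eqref{eq:dom},
$\|g_{s_0}\|_a\le\|f_{s_0}\|_2\le e^H$.

Assume \eqref{eq:onesided} at time $s$. For bounded $F$, \eqref{eq:dyn} gives
\begin{equation}\label{eq:split}
\begin{split}
  \E[F(X_{s+1})\mathbf 1_{E_{s+1}}]
  &=\E[T_{\vartheta_s}F(X_s)\mathbf 1_{E_{s+1}}]+L_s(F),\\
  L_s(F)&:=\E[(T_{\theta_s}-T_{\vartheta_s})F(X_s)\mathbf 1_{E_{s+1}}].
\end{split}
\end{equation}
For $j\ge0$, let $r_j=2^{-j}/\Lambda$. Let $f_{s,j}\le f_s$ be the density of
the law of $X_s$ restricted to
$E_s\cap\{r_j/2<\|\theta_s-\vartheta_s\|\le r_j\}$. Its integral is at most
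$\min\{1,(2r/r_j)^4\}$. By \eqref{eq:onesided},
$f_{s,j}\le\min\{f_{s,j},1\}+|g_s|$. Since $a\le2$, it follows that
\[
  \|f_{s,j}\|_a\le(\Pi f_{s,j})^{1/2}+\|g_s\|_a
  \le\min\{1,(2r/r_j)^2\}+\|g_s\|_a.
\]
Apply H\"older's inequality and Theorem~\ref{thm:max} on each of these events:
\[
  |L_s(F)|\le\kappa\|F\|_q\sum_{j\ge0}r_j\|f_{s,j}\|_a
  \le\kappa\Big(8r+\frac2\Lambda\|g_s\|_a\Big)\|F\|_q.
\]
Here we summed two geometric series, over $r_j\le2r$ and over $r_j>2r$, each
bounded by $4r$. Also $L_s(1)=0$. By duality, $L_s(F)=\Pi(F\zeta_s)$ for some
$\zeta_s$ with
\begin{equation}\label{eq:defect}
  \Pi\zeta_s=0,\qquad \|\zeta_s\|_a\le8\kappa r+\frac\omega4\|g_s\|_a.
\end{equation}
For $F\ge0$, the first term on the right of \eqref{eq:split} is at most
$\Pi(f_sT_{\vartheta_s}F)$. The adjoint $T_{\vartheta_s}^*$ is positive and
fixes constants. Hence \eqref{eq:onesided} holds at time $s+1$ with
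\begin{equation}\label{eq:g}
  g_{s+1}:=T_{\vartheta_s}^*g_s+\zeta_s.
\end{equation}

\emph{Step 2: contraction.} Decompose each factor of $L^2(\Pi)$ into constants
and mean-zero functions. This shows that $T_\theta^*$ has norm at most
$(1-\gamma)^{1/2}$ on mean-zero functions, for every $N$. If $T^*$ is a product
of $n$ such adjoints, the operator $g\mapsto T^*g-\Pi g$ thus has norm at most
$(1-\gamma)^{n/2}$ on $L^2$. Its norm on $L^1$ is at most $2$. By the
Riesz--Thorin theorem, its norm on $L^a$ is at most
$2(1-\gamma)^{n/q}\le2(1-\omega)^n$. Unrolling \eqref{eq:g},
\[
  \|g_s\|_a\le y_s:=2(1-\omega)^{s-s_0}e^H
  +2\sum_{u=s_0}^{s-1}(1-\omega)^{s-1-u}\|\zeta_u\|_a.
\]
By \eqref{eq:defect},
\[
  y_{s+1}=(1-\omega)y_s+2\|\zeta_s\|_a\le(1-\omega/2)y_s+16\kappa r.
\]
We have $t-s_0\ge318p^2\tau^2\ell^2$, so $\omega(t-s_0)/2\ge H+6p\tau\ell^2$.
Consequently,
\begin{equation}\label{eq:gt}
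  \|g_t\|_a\le\frac{32\kappa r}\omega+2e^{-6p\tau\ell^2}
  \le4\Lambda r+\frac{N^{-4}}{2\sqrt p}.
\end{equation}

\emph{Step 3: marginals.} Fix a measurable $A\subset\X^k$. If $k<N$, let $U(x)$
be the average of $\mathbf 1_A(x_{i_1},\dots,x_{i_k})$ over all tuples of
distinct indices. If $k=N$, let $U=\mathbf 1_A$. In both cases
$\E U(X_t)=P_t^{(k)}(A)$ and $\Pi U=\pi^{\otimes k}(A)$.

By grouping permuted coordinates into disjoint blocks, $U$ is an average of
functions, each of which is under $\Pi$ a mean of $\lfloor N/k\rfloor$
independent indicators. Minkowski's inequality, symmetrization, and
Khintchine's inequality give
\[
  \|U-\Pi U\|_q\le\sqrt{q/\lfloor N/k\rfloor}\le2\sqrt{pk/N}.
\]
Since $0\le U\le1$, \eqref{eq:onesided} yields
\[
  P_t^{(k)}(A)-\pi^{\otimes k}(A)
  \le\PP(E_t^c)+\Pi(g_tU)
  \le\PP(E_t^c)+\|g_t\|_a\|U-\Pi U\|_q.
\]
Insert \eqref{eq:killed} and \eqref{eq:gt}, and take the supremum over $A$.
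\end{proof}

\subsection{Stabilizing rules}

\begin{theorem}[Sharp uniform-in-time bias]\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that
Assumption~\ref{ass:rule} holds and that
$N\ge(Cp\tau\sigma\Delta\ell/\beta)^C$. Put $t_N:=3w+2\lceil\ell/\beta\rceil$.
Then, for every $1\le k\le N$,
\[
  \sup_{t\ge t_N}\|P_t^{(k)}-\pi^{\otimes k}\|_{\TV}
  \le\frac{C\,p^{7/2}\sigma}{\gamma^2}\,\frac{\sqrt k}{N}.
\]
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:fluct} twice. The first application gives a bound
with extra logarithms, and the second removes them. Every use of the phrase
``for large $N$'' below requires only that $\sqrt N$ exceed a fixed polynomial
in $p,\tau,\sigma,\Delta,\ell,1/\beta$. The hypothesis on $N$ provides this.

Since $\|\theta_t-\theta_\star\|\le\Delta$, we may replace $R$ by
$\min\{R,\Delta/\beta\}$. Put $n=\lceil\ell/\beta\rceil$, so that
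$\Delta(1-\beta)^n\le1/N$. Iterating \eqref{eq:rule} and using Minkowski's
inequality,
\begin{equation}\label{eq:transfer}
  \sup_{t\ge s+n}\big(\E\|\theta_t-\theta_\star\|^4\big)^{1/4}
  \le\frac1N+\sup_{t\ge s}\big(\E R(X_t)^4\big)^{1/4}.
\end{equation}

Let $u=200p\tau\ell^2$ and $h=\sigma u/\sqrt N$. By \eqref{eq:dom-set} and
\eqref{eq:rule}, $\PP(R(X_t)>h)\le3N^{-4}$ for $t\ge2m$. For such $t$,
\begin{equation}\label{eq:trunc}
  \big(\E R(X_t)^4\big)^{1/4}
  \le\big(\E\min\{R(X_t),h\}^4\big)^{1/4}+\frac{2\Delta}{\beta N}.
\end{equation}
For large $N$ the right side is at most $2h$. By \eqref{eq:transfer},
Theorem~\ref{thm:fluct} applies with $r=3h$ and $k=N$. For large $N$ it gives
\[
  \|P_t-\Pi\|_{\TV}\le24\Lambda h\sqrt p+w(3\Lambda h)^4+3N^{-4}\le u^{-4},
  \qquad t\ge2m+n+w.
\]

The tail bound in \eqref{eq:rule} implies $\Pi(R^4)\le48\sigma^4/N^2$. For the
same range of $t$, we obtain
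\[
  \E\min\{R(X_t),h\}^4\le\Pi(R^4)+h^4u^{-4}\le49\sigma^4/N^2.
\]
By \eqref{eq:trunc} and \eqref{eq:transfer}, for large $N$,
$(\E\|\theta_t-\theta_\star\|^4)^{1/4}\le4\sigma/\sqrt N$ whenever
$t\ge2m+2n+w$. Since $2m\le w$, Theorem~\ref{thm:fluct} now gives, for
$t\ge t_N$,
\[
  \|P_t^{(k)}-\pi^{\otimes k}\|_{\TV}
  \le\frac{32\Lambda\sigma\sqrt{pk}}N
  +\frac{w(4\Lambda\sigma)^4}{N^2}+\frac3{N^4}.
\]
The last two terms sum to at most $1/N$ for large $N$.
\end{proof}

In practice one averages over time as well as over chains. The next bound shows
that, for runs of length up to order $N$, the bias term does not exceed the
variance term.

\begin{corollary}[Averages over chains and time]\label{cor:time}
Suppose that Assumptions~\ref{ass:gap}--\ref{ass:rule} hold with constants
independent of $N$. There is $C'$ such that, for $N\ge C'$,
$t_0\ge C'\log^2N$, $n\ge1$, and $|f|\le1$,
\[
  \E\Big|\frac1n\sum_{t=t_0}^{t_0+n-1}\mu_t^Nf-\pi f\Big|^2
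  \le C'\Big(\frac{\log^4N}{Nn}+\frac1{N^2}\Big).
\]
\end{corollary}

\begin{proof}
Let $Y_t=\mu_t^Nf-\pi f$. The event $\{\max_iV(X_s^i)\le N^3\}$ has probability
at least $1-\bar VN^{-2}$. Conditioned on any $\F_s$-measurable subset of it,
the process from time $s$ onward is an adaptive ensemble with
$\ell=O(\log N)$. Theorem~\ref{thm:main} with $k=1$ therefore gives
$|\E[Y_{s+j}\mid\F_s]|\le C'/N$ on this event, for a fixed lag
$j=O(\log^2N)$. Thus $\E[Y_t\mid\F_{t-j}]$ has second moment $O(N^{-2})$.

The remainders $Y_t-\E[Y_t\mid\F_{t-j}]$ are orthogonal at lags of at least
$j$. By Theorem~\ref{thm:any}, each has second moment $O(\log^2N/N)$. Their
average over $n$ times has second moment $O(j\log^2N/(Nn))$.
\end{proof}

\subsection{Sharpness for every marginal size}

Let $\pi$ be uniform on $\{-1,1\}$, and set
\begin{equation}\label{eq:twostate}
  K_\theta(x,y)=\frac{1+\theta xy}2,\quad|\theta|\le\frac12,
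  \qquad\theta_t=\frac{\bar X_t}2,
  \qquad\bar X_t:=\frac1N\sum_{i=1}^NX_t^i.
\end{equation}
This is the Metropolis kernel that proposes a flip with probability
$(1-\theta)/2$. All four assumptions hold, with $p=1$, $\gamma=3/4$,
$K_\theta(x,\cdot)\ge\pi/2$, and $\beta=\sigma=1$.

\begin{proposition}[The rate $\sqrt k/N$ is attained]\label{prop:lower-main}
Start \eqref{eq:twostate} from $\Pi$. For all $N\ge C$, $t\ge1$, and
$1\le k\le N$,
\[
  \|P_t^{(k)}-\pi^{\otimes k}\|_{\TV}\ge c\sqrt k/N.
\]
\end{proposition}

\begin{proof}
The ensemble is exchangeable. Put $S_t=\sum_{i\le k}X_t^i$. Given $\F_t$, the
$X_{t+1}^i$ are independent with means $\theta_tX_t^i$ and variances at least
$3/4$. Since $|\theta_t|\le1/2$, we get
$\|S_{t+1}\|_{L^6(\PP)}\le\frac12\|S_t\|_{L^6(\PP)}+C\sqrt k$. Using this for
both $k$ and $N$, we have for all $t\ge0$
\begin{equation}\label{eq:moments}
  \|S_t\|_{L^6(\PP)}\le C\sqrt k,\qquad
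  \|\theta_t\|_{L^6(\PP)}\le\frac C{\sqrt N},\qquad
  \E\bar X_t^2\ge\frac3{4N}.
\end{equation}

Let $u=\arctan(k^{-1/2})$ and $Z=\theta_tS_t/\sqrt k$. Multiplying the
conditional characteristic functions of the coordinates gives
\begin{align*}
  \E[\sin(uS_{t+1})\mid\F_t]
  &=(\cos u)^k\Big(1+\frac{\theta_t^2}k\Big)^{k/2}
    \sin\Big(S_t\arctan\frac{\theta_t}{\sqrt k}\Big)\\
  &=(\cos u)^k\big\{Z+O(|Z|\theta_t^2+|Z|^3)\big\}.
\end{align*}
By \eqref{eq:moments}, the remainder has expectation $O(N^{-3/2})$. By
exchangeability, $\E Z=\frac12\sqrt k\,\E\bar X_t^2\ge3\sqrt k/(8N)$. Also
$(\cos u)^k=(1+1/k)^{-k/2}\ge e^{-1/2}$. Hence
$\E\sin(uS_{t+1})\ge c\sqrt k/N$ for $N\ge C$. The same bounded test function
has mean zero under $\pi^{\otimes k}$.
\end{proof}

\section{Concrete applications: covariance tuning and collective proposals}
\label{sec:app}

We begin with random-walk Metropolis on $\R^d$. Fix $0<s_-\le s_+$, and let
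$\Theta=\{\Sigma:s_-I\preceq\Sigma\preceq s_+I\}$. Let $K_\Sigma$ be the
Metropolis kernel with proposal $\mathcal N(x,\Sigma)$. For a fixed scale
$\alpha>0$ and a fixed learning rate $\beta\in(0,1]$, update
\begin{equation}\label{eq:cov}
  \Sigma_t=\operatorname{Proj}_\Theta
  \big((1-\beta)\Sigma_{t-1}+\beta\alpha\Cov(\mu_t^N)\big),
\end{equation}
where the projection is in Frobenius norm.

\begin{corollary}[Ensemble-covariance Metropolis without convexity]
Let $\pi\propto e^{-U}$, where $\nabla U$ is Lipschitz and
$x\cdot\nabla U(x)\ge c_1|x|^2-c_2$ for some $c_1>0$ and $c_2\ge0$. Suppose
that $\E e^{U(X_0^i)/2}$ is bounded uniformly in $i$ and $N$. Then, under
\eqref{eq:cov}, for all large $N$ and all $k\le N$,
\[
  \sup_{t\ge C'\log^2N}\|P_t^{(k)}-\pi^{\otimes k}\|_{\TV}\le C'\sqrt k/N.
\]
\end{corollary}

\begin{proof}
We check the four assumptions of Theorem~\ref{thm:main}.

\emph{Parametrization.} Let $\phi_\Sigma$ be the centered Gaussian density.
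Differentiate along the segment from $\Sigma$ to $\Sigma'$, and bound the $L^1$
norm of the derivative by the square root of the Fisher information. This gives
$\int|\phi_\Sigma-\phi_{\Sigma'}|\le\|\Sigma-\Sigma'\|_F/(\sqrt2s_-)$. The
kernels are reversible and share their acceptance function, so
$\delta(K_\Sigma,K_{\Sigma'})\le2\int|\phi_\Sigma-\phi_{\Sigma'}|$. We may use
the norm $\sqrt2\|\cdot\|_F/s_-$.

\emph{Drift and minorization.} As in \cite{JH00}, take $V=e^{(U-\min U)/2}$.
With $\xi\sim\mathcal N(0,\Sigma)$,
\[
  \frac{K_\Sigma V(x)}{V(x)}-1=\E\chi\big(U(x+\xi)-U(x)\big),\qquad
  \chi(y)=\min\{1,e^{-y}\}(e^{y/2}-1).
\]
The function $\chi$ is bounded, with limits $-1$ at $-\infty$ and $0$ at
$+\infty$. Its argument equals $\nabla U(x)\cdot\xi+O(|\xi|^2)$, and
$|\nabla U(x)|\to\infty$. The expectation therefore tends to $-1/2$ as
$|x|\to\infty$, uniformly in $\Sigma\in\Theta$. The drift condition holds with
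$\lambda=3/4$ and $S$ a large closed ball. On $S\times S$ the density of
accepted moves is bounded below uniformly in $\Sigma$. This gives the
minorization, with $\nu$ uniform on $S$.

\emph{Spectral gap.} By the previous step, $K_{s_-I}$ is geometrically ergodic
\cite{MT09}. A reversible, geometrically ergodic kernel has norm strictly less
than one on mean-zero functions in $L^2(\pi)$ \cite{RR97,KM12}. Now
$\phi_\Sigma\ge\epsilon\phi_{s_-I}$ with $\epsilon=(s_-/s_+)^{d/2}$. Hence
$K_\Sigma=\epsilon K_{s_-I}+(1-\epsilon)\widetilde K$, where $\widetilde K$ is
the Metropolis kernel of another symmetric proposal. This gives a gap that is
uniform in $\Sigma$.

\emph{The rule.} Put $\Sigma_\star=\operatorname{Proj}_\Theta(\alpha\Cov(\pi))$.
The point $(1-\beta)\Sigma_\star+\beta\alpha\Cov(\pi)$ also projects to
$\Sigma_\star$. Projections are nonexpansive, so the first part of
\eqref{eq:rule} holds with $R$ a constant multiple of
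$\|\Cov(\mu_t^N)-\Cov(\pi)\|_F$. The hypothesis on $U$ makes $\pi$
sub-Gaussian, and Bernstein's inequality gives the required tail under $\Pi$.
\end{proof}

\begin{corollary}[Learned Metropolis--Hastings proposals]\label{cor:mh}
Let $\pi$ have a positive density, and let $K_\theta$ be the
Metropolis--Hastings kernel with proposal density $Q_\theta(x,y)$. Suppose that
$\Theta$ is bounded and $p$-dimensional, and that for some $\eta\in(0,1]$
\[
  Q_\theta(x,y)\ge\eta\pi(y),\qquad
  |\log Q_\theta(x,y)-\log Q_{\theta'}(x,y)|\le\tfrac12\|\theta-\theta'\|.
\]
Then Theorem~\ref{thm:any} holds for every training algorithm and every
initialization, with $\gamma=\eta$ and $\tau=1+1/\eta$.
Theorem~\ref{thm:main} applies to every stabilizing rule, including the moment
rules of Remark~\ref{rem:scope}.
\end{corollary}

\begin{proof}
Accepted moves have density
$k_\theta(x,y)=\min\{Q_\theta(x,y),Q_\theta(y,x)\pi(y)/\pi(x)\}\ge\eta\pi(y)$.
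This gives Assumptions~\ref{ass:gap} and~\ref{ass:drift}, with $V=1$, $S=\X$,
$\lambda=0$, and $b=1$. The logarithm of $k_\theta$ inherits the Lipschitz
bound, so
$|k_\theta-k_{\theta'}|\le\frac14\|\theta-\theta'\|(k_\theta+k_{\theta'})$.
Accepted and rejected moves each contribute at most
$\frac12\|\theta-\theta'\|$ to $|K_\theta-K_{\theta'}|(x,\X)$. Reversibility
then gives Assumption~\ref{ass:lip}.
\end{proof}

Because the dependence on $p$ is polynomial, we can also treat a nonparametric
collective proposal of the type introduced in \cite{CDF22}.

\begin{corollary}[Kernel-density proposals]
Let $\pi$ have a positive bounded density on the torus $\mathbb T^d$, and let
$G$ be a periodized Gaussian density of fixed bandwidth. At each step, let all
chains make a Metropolis--Hastings move with the independence proposal
$G*\mu_t^N$. For every initialization, all large $N$, and all $k\le N$,
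\[
  \sup_{t\ge C'(\log N)^{d+2}}\|P_t^{(k)}-\pi^{\otimes k}\|_{\TV}
  \le C'(\log N)^{7d/4}\,\frac{\sqrt k}N.
\]
\end{corollary}

\begin{proof}
Let $g_0=\min G>0$. Truncating the Fourier series at degree $O(\sqrt{\log N})$
gives a probability density $G_N\ge g_0/2$ with $\|G-G_N\|_\infty\le N^{-4}$.
The functions $G_N*\mu$, with $\mu$ a probability measure, lie in a space of
dimension $p=O((\log N)^{d/2})$. With the norm $4\|\cdot\|_\infty/g_0$, they
satisfy the hypotheses of Corollary~\ref{cor:mh}, with $\eta$ and $\Delta$
independent of $N$.

The rule $\theta_t=G_N*\mu_t^N$ satisfies \eqref{eq:rule} with $\beta=1$,
$\theta_\star=G_N*\pi$, and
\[
  R(X_t)=\frac4{g_0}\sum_{n\in\mathbb Z^d}|\widehat G(n)|\,
  |\widehat{\mu_t^N}(n)-\widehat\pi(n)|.
\]
Under $\Pi$, each Fourier error has sub-Gaussian norm $O(N^{-1/2})$, and the
weights are summable. Hence $\sigma$ is independent of $N$.

Theorem~\ref{thm:main} gives the stated bound for the truncated sampler after
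$t_N=O((\log N)^{d+2})$ steps, from any initial law. Start that sampler from
the state of the original one at time $t-t_N$. The two can be coupled to agree
at time $t$, except with probability $C't_NN^{-3}\le1/N$.
\end{proof}

\section{Conclusion and discussion}\label{sec:disc}

Under uniform mixing, a large ensemble can replace diminishing adaptation. For
stabilizing rules, the resulting sample is asymptotically indistinguishable
from $N$ independent draws. Two kinds of refinement remain open.

\subsection{Constants and burn-in}

Theorem~\ref{thm:main} is sharp in $N$ and $k$. We do not claim that the factor
$p^{7/2}\gamma^{-2}$ or the $\log^2N$ burn-in is optimal, and the numerical
constants are crude. In Theorem~\ref{thm:any}, a factor $\ell^2$ separates the
upper and lower bounds on the mean-square error.

\subsection{Gradient-based kernels}

Assumption~\ref{ass:lip} is uniform in the state. It can fail for Langevin or
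Hamiltonian proposals with an unbounded gradient. If the mixing assumptions
hold, Theorem~\ref{thm:any} still covers such kernels when the parameter is
stored in $p$ bits, by Remark~\ref{rem:scope}. Extending the rate $\sqrt k/N$
to them by our method would require a weighted form of
Lemma~\ref{lem:complex}, which we have not proved.

\appendix
\section{Two scalar inequalities}

\begin{lemma}
Let $q\ge2$, $\Phi(y)=|y|^q$, and $M(y)=y|y|^{q/2-1}$. For all
$x,y\in\mathbb C=\R^2$,
\begin{align}
  |y|^{q-2}|x-y|^2&\le4\,|M(x)-M(y)|^2,\label{eq:A1}\\
  |M(x)-M(y)|^2&\le9\,\{\Phi(x)-\Phi(y)-\nabla\Phi(y)\cdot(x-y)\}.
  \label{eq:A2}
\end{align}
\end{lemma}

\begin{proof}
With $\alpha=q/2-1$,
\[
  (M(x)-M(y))\cdot(x-y)
  =\tfrac12(|x|^\alpha+|y|^\alpha)|x-y|^2
  +\tfrac12(|x|^\alpha-|y|^\alpha)(|x|^2-|y|^2).
\]
The last term is nonnegative, so Cauchy--Schwarz gives \eqref{eq:A1}.

Inequality \eqref{eq:A2} is clear for $y=0$. Otherwise, rotate and rescale so
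that $y=1$. Write $x=\rho e^{i\phi}$ and $s=\rho^{q/2}$. The left side equals
$(s-1)^2+2s(1-\cos\phi)$. By convexity, $s\ge1+\frac q2(\rho-1)$. The
expression in braces therefore satisfies
\[
  (\rho^q-q\rho+q-1)+q\rho(1-\cos\phi)\ge(s-1)^2+q\rho(1-\cos\phi).
\]
If $s\le2$, then $s\le2\rho\le q\rho$, and \eqref{eq:A2} holds with constant
$2$. If $s>2$, then $2s(1-\cos\phi)\le4s\le8(s-1)^2$, and it holds with
constant $9$.
\end{proof}

\end{document}
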